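# What a Steady-State Estimate Is Worth: The Minimax Rate of Off-Policy Linear Value Prediction with a Surrogate Behaviour Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy value prediction with linear features, from one behaviour trajectory of length $N$ on at most $n$ states. The learner knows both policies and holds a surrogate $h$ for the behaviour steady-state distribution $\nu_b$. We determine how the best achievable error of a linear predictor depends on the accuracy of $h$. If $\nu_b\le Kh$ and the approximation error in the $\nu_b$-norm is at most $\eta$, the minimax error is

$$\min\Big\{1,\ \sqrt{\min\{K,\,1+n/N\}}\,\Big(\eta+\sqrt{1/N+n/N^2}\Big)\Big\}.$$

We also determine the rate when $h$ is accurate in Kullback–Leibler divergence. The upper and lower bounds match up to factors polynomial in $\log(nN)$ and in a parameter $B$, which bounds the horizon, mixing time, coverage, and the dimension and conditioning of the features. The lower bound requires $B$ to be at least of order $\log^3(nN)$. The upper bound is attained by one explicit estimator. It needs no Bellman completeness, no stability of the TD matrix, and no model of the target steady state.

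## 1 Introduction

In reinforcement learning, an agent often has to predict the long-run reward of a target policy from data collected under a different behaviour policy. Importance sampling corrects for the different choice of actions. The states, however, still appear with the frequencies of the behaviour policy. Under function approximation this steady-state bias can greatly magnify the approximation error, and it can make temporal difference (TD) learning diverge (Baird, 1995; Tsitsiklis & Van Roy, 1997). The usual remedy is to learn the ratio of the two steady-state distributions (Hallak & Mannor, 2017; Liu et al., 2018).

Sowmya, Kesari and Joseph propose to model only the behaviour steady state $\nu_b$. They fit a surrogate $h$ by minimizing a Kullback–Leibler (KL) divergence, and reweight TD by $q/h$ for a design distribution $q$. They bound the limiting error by a multiple of the approximation error, and the multiple involves $K=\max_s\nu_b(s)/h(s)$. Their bound is asymptotic and assumes that the reweighted TD matrix is stable. It leaves the underlying question open. Does an estimate of $\nu_b$ make anything possible that could not be done without it, and how accurate must that estimate be?

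In this paper, we answer this question for linear predictors under mixing, coverage and well-conditioned features. Up to factors polynomial in these quantities, the horizon and $\log(nN)$, and provided that polylogarithmic horizons and mixing times are allowed, the answer has three parts.

- Without a surrogate, the approximation error is magnified by $\sqrt{1+n/N}$ in the worst case, whatever the algorithm.
- A surrogate with $\nu_b\le Kh$ changes this factor to $\sqrt{\min\{K,1+n/N\}}$, and no further gain is possible.
- KL accuracy is a much weaker guarantee. For $N\le n$, a KL error of $N/n$ gives the same statistical error as exact knowledge of $\nu_b$, yet leaves the worst-case bias as large as with no surrogate.

The closest earlier results concern the extremes of this problem. Amortila et al. (2023) find the optimal off-policy approximation factor with infinitely many samples. It equals one when all states are observed, and can be arbitrarily large when only their features are observed. Mou et al. (2023) treat on-policy data when the sample is much smaller than the state space. Under exact realizability and coverage, Foster et al. (2022) prove that $\Omega(n^{1/3})$ independent transitions are needed, and Jia et al. (2024) prove a lower bound for trajectories that is exponential in the horizon. Upper bounds that are free of $n$ and polynomial in the horizon use more than we assume, such as pushforward coverage (Xie & Jiang, 2021), control of the inverse TD matrix (Amortila et al., 2026), or a model of the occupancy ratio (van der Laan & Kallus, 2026). These works do not quantify the value of information about $\nu_b$.

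Our proofs draw on several known ideas. The estimator performs Baird's (1995) double sampling with repeated visits to a state. It is a second-order U-statistic with inverse density weights, in the spirit of Robins et al. (2008). Hiding light elements behind heavy ones comes from distribution testing (Batu et al., 2013; Diakonikolas & Kane, 2016), and our moment matching follows Wu & Yang (2019). Related effects are known for tolerant testing (Daskalakis et al., 2018; Canonne et al., 2022) and for testing with a predicted distribution (Aliakbarpour et al., 2024). Our hard instances use hidden state labels, as in Foster et al. (2022), and stretch each transition so that a trajectory loses its memory, as in Jia et al. (2024).

## 2 Background

We consider a Markov decision process with a state space $S$ of size at most $n$, finitely many actions, random rewards in $[-1,1]$ and a discount factor $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P_\pi$, mean reward $R_\pi$ and value function $V_\pi=(I-\gamma P_\pi)^{-1}R_\pi$. We observe one trajectory $\mathbf s_0,\mathbf a_0,\mathbf r_1,\mathbf s_1,\dots,\mathbf s_N$ of the behaviour policy $\pi_b$, from an arbitrary initial state.

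The feature matrix $\Phi$ has rows $\phi(s)^\top$ with $\phi(s)\in\mathbb R^k$. For a distribution $\nu$, we write $\|f\|_\nu^2=\sum_s\nu(s)f(s)^2$ and $\Xi_\nu=\mathrm{diag}(\nu)$. Prediction error is measured under a design distribution $q$, whose discounted occupancy is

$$d_q^\top=(1-\gamma)\,q^\top(I-\gamma P_\pi)^{-1}.$$

If $q$ is a steady state $\nu_\pi$ of the target policy, then $d_q=\nu_\pi$.

Fix integers $n,N,B\ge2$ and numbers $\eta\ge0$, $K\in[1,\infty]$ and $\delta\in[0,\infty]$.

**Assumption 1** (Ergodic Behaviour Policy). *The behaviour chain is irreducible and aperiodic, with steady state $\nu_b$, and $\max_s\|P_{\pi_b}^B(s,\cdot)-\nu_b\|_{\rm TV}\le1/4$.*

**Assumption 2** (Features and Horizon). *We have $k\le B$, $\max_s\|\phi(s)\|\le1$, $\Phi^\top\Xi_q\Phi\succeq I/B$ and $(1-\gamma)^{-1}\le B$.*

**Assumption 3** (Coverage). *We have $\pi(a|s)\le B\pi_b(a|s)$ and $d_q(s)\le B\nu_b(s)$ for all $s,a$.*

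**Assumption 4** (Accuracy). *The features and the surrogate distribution $h$ satisfy*

$$\min_w\|\Phi w-V_\pi\|_{\nu_b}\le\eta,\qquad \max_s\frac{\nu_b(s)}{h(s)}\le K,\qquad \mathcal D_{\rm KL}(\nu_b\|h)\le\delta .$$

An infinite $K$ or $\delta$ means that the corresponding condition is absent. The surrogate is fixed before the trajectory is drawn.

An estimator receives $(\gamma,\Phi,\pi,\pi_b,q,h)$ and the trajectory, and returns $\widehat w\in\mathbb R^k$. It is free to fit further density models to the trajectory. The minimax error is

$$\mathfrak R=\inf_{\widehat w}\ \sup\ \mathbb E\,\|\Phi\widehat w-V_\pi\|_q ,$$

where the supremum is over all problems satisfying Assumptions 1–4. Put

$$L=\lceil40\log(nN)\rceil,\qquad K_*=\min\{K,\,1+n/N\},\qquad\delta_*=\min\{\delta,1\},$$

and define

$$\mathcal E_{\rm bias}=\min\big\{\sqrt{K_*}\,\eta,\ K_*\sqrt{\delta_*}\,\eta,\ K_*\delta_*\big\},\qquad
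\mathcal E_{\rm stat}=\sqrt{(1+K_*\delta_*)\Big(\frac1N+\frac n{N^2}\Big)},$$

$$\mathcal E=\min\{1,\ \eta+\mathcal E_{\rm bias}+\mathcal E_{\rm stat}\}.$$

**Theorem 1** (Minimax Rate). *There is an absolute constant $C$ such that $\mathfrak R\le(BL)^C\mathcal E$. If $B\ge70L^3$, then also $\mathfrak R\ge\mathcal E/(CL^{12})$.*

We prove the upper bound in Section 3 and the lower bound in Section 4. The rate has the following consequences, each up to the factors in the theorem.

1. *Ratio accuracy.* For $\delta=\infty$, the rate is within an absolute constant of the formula in the abstract. When $K$ is bounded, the error is $\eta+\sqrt{1/N+n/N^2}$. It can be small even though most states are never visited.

2. *No surrogate.* For $K=\delta=\infty$, both terms are multiplied by $\sqrt{1+n/N}$. No density model fitted to the trajectory avoids this loss without further assumptions on $\nu_b$.

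3. *KL accuracy.* Let $K=\infty$ and $N\le n$. The statistical term reaches its best order once $\delta\le N/n$. In contrast, $\min\{1,\mathcal E_{\rm bias}\}$ does not decrease at all until $\delta$ falls below $1/K_*$, which is about $N/n$. The bias term is $O(\eta)$ for every $\eta$ precisely when $\delta=O(N^2/n^2)$.

For example, take $N=n^{0.8}$ and $\eta=n^{-0.1}$. A surrogate with $\nu_b\le2h$ gives the rate $n^{-0.1}$. A surrogate known only to have KL error $n^{-0.2}$ gives the rate $1$.

**Remark 1.** The lower bound is consistent with Theorem 6 of Sowmya et al. The constant there contains the inverse spectral abscissa of the reweighted TD matrix, which Assumptions 1–4 do not bound. We measure $\eta$ under $\nu_b$, as in their Theorem 1. If $\nu_b\le Bq$, our upper bound also holds with $\eta$ measured under $q$.

Coverage enters the upper bound through the following lemma.

**Lemma 1.** *Under Assumptions 1–3, every $f:S\to\mathbb R$ and $v\in\mathbb R^k$ satisfy*

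$$\|f\|_q\le B\|f\|_{\nu_b},\qquad \|(I-\gamma P_\pi)f\|_{\nu_b}\le2\sqrt B\,\|f\|_{\nu_b},\qquad \|(I-\gamma P_\pi)\Phi v\|_{\nu_b}\ge B^{-2}\|v\|.$$

*Proof.* The first bound follows from $(1-\gamma)q\le d_q\le B\nu_b$. For the second, Jensen's inequality and the entrywise bound $P_\pi\le BP_{\pi_b}$ give $\|P_\pi f\|_{\nu_b}^2\le B\|f\|_{\nu_b}^2$.

For the third, note that $(1-\gamma)(I-\gamma P_\pi)^{-1}$ is a stochastic matrix that maps $q$ to $d_q$. Jensen's inequality gives

$$\frac{\|v\|^2}B\le\|\Phi v\|_q^2\le\frac{\|(I-\gamma P_\pi)\Phi v\|_{d_q}^2}{(1-\gamma)^2}\le B^3\|(I-\gamma P_\pi)\Phi v\|_{\nu_b}^2.\qquad\square$$

## 3 Our Algorithm

Two independent transitions from the same state give an unbiased estimate of the squared Bellman residual there. Such pairs occur at a rate proportional to $\nu_b(s)^2$, so they overrepresent frequent states. We correct this by dividing by the surrogate. To guard against a poor surrogate, we first average it with the add-one estimate of $\nu_b$.

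---

**Algorithm 1:** Paired residual estimation with distributional correction

1. Set $J=1+B\lceil2\log_2N\rceil$ and $M=\lfloor N/(2J)\rfloor$. If $M<2$, return $0$. Otherwise keep the transitions that end at times $J,2J,\dots,2MJ$.
2. Let $M_s$ count how many of the first $M$ kept transitions start at $s$. Set
$$\tilde h(s)=\frac12\Big(h(s)+\frac{M_s+1}{M+|S|}\Big).$$
3. Write the other kept transitions as $(s_i,a_i,r_i,s_i')$ for $i=1,\dots,M$. Set $\rho_i=\pi(a_i|s_i)/\pi_b(a_i|s_i)$ and $\psi_i=\phi(s_i)-\gamma\rho_i\phi(s_i')$.
4. Compute
$$\widehat\Lambda=\frac1{M(M-1)}\sum_{i\ne j}\frac{\mathbf 1\{s_i=s_j\}}{\tilde h(s_i)}\psi_i\psi_j^\top,\qquad
\widehat\xi=\frac1{M(M-1)}\sum_{i\ne j}\frac{\mathbf 1\{s_i=s_j\}}{\tilde h(s_i)}\psi_i\,\rho_jr_j .$$
5. Return the Euclidean projection $\widehat w$ of $\widehat\Lambda^{\dagger}\widehat\xi$ onto the ball of radius $2B^4$, where $\dagger$ denotes the pseudoinverse.

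---

The algorithm does not use $q$, $\eta$, $K$ or $\delta$. Once the transitions are grouped by state, it takes $O(Mk^2+k^3)$ arithmetic operations.

In this section, $x\lesssim y$ means $x\le(BL)^Cy$ for an absolute constant $C$.

**Theorem 2** (Error Bound for Algorithm 1). *Under Assumptions 1–4, $\mathbb E\|\Phi\widehat w-V_\pi\|_q\lesssim\mathcal E$.*

The error never exceeds $2B^4+B\lesssim1$. If $M<2$, then $N\lesssim1$ and the theorem follows. We therefore assume $M\ge2$, so that $N\lesssim M$.

Assumption 1 implies that after $jB$ steps the chain is within $2^{-j}$ of $\nu_b$ in total variation (Levin & Peres, 2017, Section 4.5). Given the earlier kept transitions, each kept transition is thus within $N^{-2}$ of a stationary one. Their joint law is within $1/N$ of that of independent stationary transitions. Since $1/N\le\mathcal E_{\rm stat}$, we may treat them as independent and stationary from now on.

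Write $\omega=\nu_b/\tilde h$ and $H=\{s:\omega(s)>8\}$.

**Lemma 2** (Size of the Weights). *We have $\nu_b(H)\le3\delta_*$. With probability at least $1-1/N$, we also have $\max_s\omega(s)\lesssim K_*$.*

*Proof.* On $H$ we have $\nu_b>4h$. The function $f(x)=x\log x-x+1$ is nonnegative, and $f(x)\ge x/3$ for $x\ge4$. For finite $\delta$, this gives $\delta\ge\sum_sh(s)f(\nu_b(s)/h(s))\ge\nu_b(H)/3$. Since also $\nu_b(H)\le1$, the first claim follows.

If $M\nu_b(s)>8\log(nN)$, the Chernoff bound gives $M_s\ge M\nu_b(s)/2$ except with probability $1/(nN)$. Hence, with probability at least $1-1/N$, every state satisfies $M_s+1\ge M\nu_b(s)/(8\log(nN))$. On this event,

$$\omega\le\min\{2K,\ 16\log(nN)(1+n/M)\}\lesssim K_*.\qquad\square$$

We now condition on the first $M$ kept transitions and on the event of Lemma 2. Let $\bar\psi(s)=\mathbb E[\psi_i\mid s_i=s]$. These vectors form the rows of $(I-\gamma P_\pi)\Phi$. By independence,

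$$\Lambda:=\mathbb E\widehat\Lambda=\sum_s\nu_b(s)\,\omega(s)\,\bar\psi(s)\bar\psi(s)^\top .$$

The next lemma shows that this matrix is well invertible for every surrogate.

**Lemma 3** (Positive Definiteness). *We have $\Lambda\succeq\lambda_0I$, where $\lambda_0=B^{-8}/16$.*

*Proof.* Since $\tilde h$ is a probability distribution, $\nu_b\{\omega<t\}\le t$ for every $t>0$. For a unit vector $v$ we have $|\bar\psi(s)^\top v|\le2$. Lemma 1 then gives

$$v^\top\Lambda v\ge t\sum_{s:\,\omega(s)\ge t}\nu_b(s)\big(\bar\psi(s)^\top v\big)^2\ge t\,(B^{-4}-4t).$$

Take $t=B^{-4}/8$. $\square$

**Lemma 4** (Variance). *Let $X_{ij}$ be a fixed real function of transitions $i$ and $j$, with $|X_{ij}|\lesssim1$. Then*

$$U=\frac1{M(M-1)}\sum_{i\ne j}\frac{\mathbf 1\{s_i=s_j\}}{\tilde h(s_i)}X_{ij}\qquad\text{satisfies}\qquad\mathrm{Var}(U)\lesssim\mathcal E_{\rm stat}^2 .$$

*Proof.* We may symmetrize the summand. By Hoeffding's (1948) formula,

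$$\mathrm{Var}(U)\le\frac{4\zeta_1}M+\frac{2\zeta_2}{M(M-1)}.$$

Here $\zeta_2$ is the variance of one summand, and $\zeta_1$ is the variance of its conditional mean given one transition.

Put $\bar\omega=\sum_s\nu_b(s)\omega(s)$. Lemma 2 gives $\bar\omega\le8+\nu_b(H)\max\omega\lesssim1+K_*\delta_*$. Using $\max\omega\lesssim1+n/N$ and $1/\tilde h\le2(M+n)$, we obtain

$$\zeta_1\lesssim\sum_s\nu_b(s)\omega(s)^2\lesssim\Big(1+\frac nN\Big)\bar\omega,\qquad
\zeta_2\lesssim\sum_s\frac{\nu_b(s)^2}{\tilde h(s)^2}\le2(M+n)\,\bar\omega .$$

The claim follows. $\square$

**Proof of Theorem 2:** Let $w^*$ minimize $\|\Phi w-V_\pi\|_{\nu_b}$. Then $\|\Phi w^*\|_{\nu_b}\le\|V_\pi\|_{\nu_b}\le B$, so Lemma 1 gives $\|w^*\|\le2B^4$. The Bellman residual

$$e=R_\pi-(I-\gamma P_\pi)\Phi w^*=(I-\gamma P_\pi)(V_\pi-\Phi w^*)$$

satisfies $\|e\|_{\nu_b}\lesssim\eta$ and $\|e\|_\infty\lesssim1$. Put $\widehat g=\widehat\xi-\widehat\Lambda w^*$. Its mean is

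$$g=\sum_s\nu_b(s)\,\omega(s)\,\bar\psi(s)\,e(s).$$

We bound $\Lambda^{-1}g$ in two ways. First, the Cauchy–Schwarz inequality gives $(v^\top g)^2\le(v^\top\Lambda v)\sum_s\nu_b\omega e^2$ for every $v$. Hence

$$\|\Lambda^{-1}g\|\le\lambda_0^{-1/2}\|\Lambda^{-1/2}g\|\le\lambda_0^{-1/2}\Big(\sum_s\nu_b\omega e^2\Big)^{1/2}\lesssim\sqrt{K_*}\,\eta .$$

Second, splitting the states into $H$ and its complement gives

$$\|\Lambda^{-1}g\|\lesssim\sum_s\nu_b\omega|e|\lesssim\eta+K_*\sum_{s\in H}\nu_b|e|\lesssim\eta+K_*\min\{\sqrt{\delta_*}\,\eta,\ \delta_*\}.$$

Together, these show that $\|\Lambda^{-1}g\|\lesssim\eta+\mathcal E_{\rm bias}$.

Applying Lemma 4 to each entry gives $\mathbb E\|\widehat\Lambda-\Lambda\|+\mathbb E\|\widehat g-g\|\lesssim\mathcal E_{\rm stat}$. By Markov's inequality, the event $\|\widehat\Lambda-\Lambda\|>\lambda_0/2$ contributes $\lesssim\mathcal E_{\rm stat}$ to the expected error.

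Outside this event, $\|\widehat\Lambda^{-1}\|\le2/\lambda_0$ and

$$\widehat\Lambda^{-1}\widehat\xi-w^*=\Lambda^{-1}g+\widehat\Lambda^{-1}(\Lambda-\widehat\Lambda)\Lambda^{-1}g+\widehat\Lambda^{-1}(\widehat g-g).$$

The projection in step 5 does not increase the distance to $w^*$. Therefore

$$\|\widehat w-w^*\|\le2\|\Lambda^{-1}g\|+2\lambda_0^{-1}\|\widehat g-g\|.$$

Finally, Lemma 1 gives $\|\Phi\widehat w-V_\pi\|_q\le\|\widehat w-w^*\|+B\eta$. Taking expectations, and adding the contribution $\lesssim1/N$ of the event excluded in Lemma 2, completes the proof. $\square$

## 4 Hard Instances & Results

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 3** (Lower Bound). *If $B\ge70L^3$, then $\mathfrak R\ge c\,\mathcal E/L^{12}$.*

Two elementary examples, both with $\gamma=0$, $\phi\equiv1$, one action and $q=h=\nu_b$, give

$$\mathfrak R\ge\min\{1,\eta\},\qquad\mathfrak R\ge c/\sqrt N.\tag{1}$$

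For the first, take two states that are visited independently and uniformly, with rewards $\pm\min\{1,\eta\}$. Every linear predictor then has error at least $\min\{1,\eta\}$. This is the only place where we use that the output is linear in the features. For the second, take one state with rewards in $\{-1,1\}$ of mean $\pm1/(4\sqrt N)$, and apply Pinsker's inequality.

If $n<1600NL^2$, then $\mathcal E\le CL^2(\min\{1,\eta\}+N^{-1/2})$, and (1) proves the theorem. We therefore assume $n\ge1600NL^2$ and set

$$m=\Big\lfloor\frac n{2L^2}\Big\rfloor,\qquad\lambda=\frac{100N}m,\qquad K_0=\min\Big\{K,\frac1{4\lambda}\Big\}.$$

These satisfy

$$m\ge\frac n{4L^2},\qquad\lambda K_0\le\frac14,\qquad1\le K_0\le n,\qquad K_0\ge\frac{K_*}{3200L^2}.\tag{2}$$

We first construct a family of MDPs, then reduce its trajectories to independent Poisson samples, and then choose priors for the statistical and bias terms.

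### 4.1 Ladder Chain

An instance is specified by a number $w\in[-1,1]$ and, for each $y\in\{1,\dots,m\}$, three parameters:

- a weight $t_y\in[1,K_0]$,
- a sign $u_y\in\{-1,0,1\}$,
- a reward coefficient $\beta_y\in[-1,1]$.

A *label* is a pair $x=(y,\sigma)$ with $\sigma\in\{-1,1\}$. Define

$$p(x)=\frac{t_y}{2\sum_{y'}t_{y'}},\qquad u(x)=\sigma u_y,\qquad\beta(x)=\beta_y .$$

Note that $\sum_xp(x)u(x)=0$.

The states are a home state $s^\circ=(0,0)$, entrances $(\ell,0)$, and corridor states $(\ell,j,x)$. Here $1\le\ell\le L$ is the level and $1\le j\le L-1$ is the position. There are $1+L+2mL(L-1)\le n$ states.

The actions are $\pm1$. The target policy always plays $+1$, and the behaviour policy is uniform. The trajectory starts at $s^\circ$, and $q$ is the point mass at $s^\circ$.

Set $T=34L^2$, $\theta=1/(2LT)$ and $\gamma=1/(1+\theta)$. Define

$$G_0=\tfrac14,\qquad G_1=(1+T\theta)G_0,\qquad G_{\ell+1}=2\gamma^{-L}G_\ell-G_{\ell-1}.$$

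There is one feature. It equals $\gamma^{-j}G_\ell$ at every state with level $\ell$ and position $j$.

We check that it is bounded. We have $\gamma^{-L}-1\le2L\theta$. As long as $G_\ell\le1/2$ and $\ell<L$, the increment $G_{\ell+1}-G_\ell$ is nonnegative and at most $T\theta/4+2L^2\theta\le1/(4L)$. By induction, $1/4\le G_\ell\le1/2$ for all $\ell\le L$, and so $1/4\le\phi\le1$. For $1\le\ell<L$, put $\Delta_\ell=\gamma(G_{\ell+1}-G_{\ell-1})/2\in[0,1]$.

The transitions are as follows. Rewards that are not mentioned are zero.

- *Home.* Under either action, move to $(1,0)$ with probability $1/T$, and otherwise stay.
- *Entrance.* From $(\ell,0)$, action $a$ leads to $(\ell,1,x)$ with probability $p(x)(1+a\,u(x))$.
- *Corridor.* From $(\ell,j,x)$ with $j\le L-2$, move to position $j+1$. Action $+1$ keeps the label. Action $-1$ redraws it from $p$.
- *Exit.* From $(\ell,L-1,x)$ with $\ell<L$, move to $(\ell-d,0)$ for a random $d\in\{-1,1\}$. Under action $-1$, we have $d=1$ with probability $9/16$. Under action $+1$, the reward is $z\Delta_\ell$, where $(d,z)\in\{-1,1\}^2$ has the law
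$$\mathbb P(d,z\mid x)=\tfrac14\Big(1+u(x)\,\frac{d+\beta(x)z}2\Big).\tag{3}$$
- *Top.* From $s=(L,L-1,x)$, either action leads to $s'=(L-1,0)$ with reward $w(\phi(s)-\gamma\phi(s'))$.

A *round* consists of the $L$ steps from an entrance through the exit of its corridor.

**Lemma 5** (Properties of the Ladder Chain). *Suppose that $\sum_xp(x)u(x)^2\ge1/8$ and $B\ge70L^3$. Then Assumptions 1–3 hold and $\nu_b(s^\circ)\ge1/2$. There is a distribution $h$, the same for all instances, such that*

$$\nu_b\le K_0h,\qquad\mathcal D_{\rm KL}(\nu_b\|h)\le\frac Lm\sum_{y:\,t_y>1}t_y.\tag{4}$$

*Moreover,*

$$\|V_\pi-w\phi\|_{\nu_b}\le140L^3\Big(\frac1m\sum_yt_yu_y^2(\beta_y-w)^2\Big)^{1/2}.\tag{5}$$

*Proof.* Assumption 2 holds because $\phi(s^\circ)^2=1/16$ and $(1-\gamma)^{-1}=1+68L^3$.

*Mixing.* Under $\pi_b$, the label at each position of a round has law $p$. A round below the top therefore moves up with probability $\frac12\cdot\frac12+\frac12\cdot\frac7{16}=\frac{15}{32}$, and each round lowers the level by at least $1/16$ in expectation. The expected time to reach $s^\circ$ from any state is at most $L+16L^2\le T/2$.

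By Markov's inequality, $P_{\pi_b}^T(s,s^\circ)\ge\frac12(1-1/T)^T\ge\frac18$ for all $s$. After $11T\le B$ steps, the distance to stationarity is at most $(7/8)^{11}<1/4$. The chain is irreducible because $p>0$, and it is aperiodic because of the loop at $s^\circ$.

*Coverage.* Suppose that rounds below the top move up with probability $\varrho$. Let $v_\ell$ be the expected number of rounds at level $\ell$ in one excursion from home. Counting crossings between levels gives

$$v_\ell=\frac1{1-\varrho}\Big(\frac\varrho{1-\varrho}\Big)^{\ell-1}\quad(\ell<L),\qquad v_L=\Big(\frac\varrho{1-\varrho}\Big)^{L-1}.\tag{6}$$

Each $v_\ell$ increases with $\varrho$. For $\varrho=15/32$ their sum is at most $16$. With $Z=T+L\sum_\ell v_\ell\in[T,2T]$, the behaviour steady state is

$$\nu_b(s^\circ)=\frac TZ,\qquad\nu_b(\ell,0)=\frac{v_\ell}Z,\qquad\nu_b(\ell,j,x)=\frac{v_\ell\,p(x)}Z.\tag{7}$$

Under $\pi$, the label has law $p(1+u)\le2p$. The probability of moving up is $\frac12-\frac14\sum_xp(x)u(x)^2\le\frac{15}{32}$. The same formulas then give $\nu_\pi\le4\nu_b$ and $\nu_\pi(s^\circ)\ge1/2$. Thus $q\le2\nu_\pi$, and so $d_q\le2\nu_\pi\le8\nu_b$. Also $\pi\le2\pi_b$.

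*Surrogate.* Define $h$ by (7), with $p$ replaced by the uniform law $1/(2m)$. Since $\sum_yt_y\ge m$, we have $2mp(x)\le t_y\le K_0$. This gives the first part of (4). It also gives

$$\mathcal D_{\rm KL}(\nu_b\|h)\le\sum_xp(x)\log(2mp(x))\le\frac1m\sum_yt_y\log t_y,$$

and $\log t_y\le L$ gives the second part.

*Approximation.* By the definitions of $G_1$ and $\phi$, the function $(I-\gamma P_\pi)\phi$ vanishes except at position $L-1$. At an exit below the top, (3) gives $\mathbb E[d]=u(x)/2$ and $\mathbb E[z]=\beta(x)u(x)/2$. The recursion for $G_\ell$ then yields

$$(I-\gamma P_\pi)\phi=\Delta_\ell\,u(x)/2,\qquad R_\pi=\Delta_\ell\,\beta(x)u(x)/2 .$$

At the top, $R_\pi=w(I-\gamma P_\pi)\phi$. Hence the residual $(I-\gamma P_\pi)(V_\pi-w\phi)$ is supported on the exits, and its absolute value there is at most $f(x)=|u(x)(\beta(x)-w)|$.

Now run $\pi$ from a state $s$ and sum the discounted residuals. If $s$ has label $x$, its current round contributes at most $f(x)$. Every other round has a fresh label with law at most $2p$. These rounds contribute at most $2\|f\|_p/(1-\gamma)$ in expectation. By (7),

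$$\|V_\pi-w\phi\|_{\nu_b}\le\Big(1+\frac2{1-\gamma}\Big)\|f\|_p\le140L^3\|f\|_p .$$

Since $p(x)\le t_y/(2m)$, this proves (5). $\square$

### 4.2 Reduction to Poisson Samples

Consider the following auxiliary experiment. Independently for each $y$, we observe a Poisson process of rate $\lambda t_y$ on $[0,1]$. Each point carries a fair sign $\sigma$, which defines a label $x=(y,\sigma)$. It also carries a mark $o$ of one of two equally likely kinds:

- an entrance mark $a\in\{-1,1\}$, drawn with probability $(1+a\,u(x))/2$;
- an exit mark $(d,z)$, drawn from (3).

**Lemma 6** (Reduction). *Let $0<\varepsilon\le1$. Let $\Pi_+$ and $\Pi_-$ be priors on $(t_y,u_y,\beta_y)_{y\le m}$, and set $w=\pm\varepsilon$ under $\Pi_\pm$. Suppose that:*

*(i) under each prior, with probability at least $0.9$, Assumptions 1–4 hold and $\|V_\pi-w\phi\|_{\nu_b}\le\varepsilon/12$;*

*(ii) the two marginal laws of the Poisson data are within $0.1$ in total variation.*

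*Then $\mathfrak R\ge\varepsilon/25$.*

*Proof.* We simulate the trajectory from the Poisson data, without knowing the instance. Order the points by time, and split them into an entrance stream and an exit stream. These are initial segments of two independent i.i.d. sequences whose labels have law $p$. Each length is Poisson with mean at least $50N$. By the Chernoff bound, both lengths are at least $N$ with probability at least $0.99$.

Steps at home need no data. A round below the top is simulated as follows.

1. Take the next entrance point $(x,a)$, and use it as the entrance action and the first label.
2. Draw the other $L-1$ actions of the round with fair coins.
3. For each redraw in the corridor except the last, take the label of the next entrance point.
4. For the last redraw, take the next exit point $(x,d,z)$. Use its mark at the exit if the exit action is $+1$. Otherwise draw $d$ directly.

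This produces the correct law unless a stream runs out, a round has no redraw, or the top level is reached. At most $N$ points of each stream are needed for $N$ steps. The probability that some round has no redraw is at most $N2^{-(L-2)}\le0.01$. By (6), the top is reached with probability at most $N(15/17)^{L-1}\le0.01$. The simulated and true trajectories are therefore within $0.03$ in total variation.

It follows that the marginal laws of the true trajectory under $\Pi_+$ and $\Pi_-$ are within $0.16$. The remaining inputs $(\gamma,\Phi,\pi,\pi_b,q,h)$ are the same for all instances. Hence, under one of the priors, the estimate of $V_\pi(s^\circ)$ fails to have the sign of $w$ with probability at least $0.42$.

On the event in (i), we have $|V_\pi(s^\circ)-w/4|\le\sqrt2\,\varepsilon/12\le\varepsilon/8$, because $\nu_b(s^\circ)\ge1/2$. With probability at least $0.32$, the instance therefore satisfies Assumptions 1–4 and the error is at least $\varepsilon/8$. $\square$

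We record the likelihood of the data at one index $y$. The arrival times carry no further information, given the number of points. As reference law for $(\sigma,o)$, take its law when $u_y=0$. The density of one point is then $1+\sigma u_y\chi_{\beta_y}(o)$, where

$$\chi_\beta(a)=a,\qquad\chi_\beta(d,z)=(d+\beta z)/2 .$$

Suppose that $u_y$ is a fair sign and $(t_y,\beta_y)=(t,\beta)$. A list of $j$ points then has density

$$e^{-\lambda t}\frac{(\lambda t)^j}{j!}F_j(\beta),\qquad F_j(\beta)=\frac12\sum_{u=\pm1}\prod_{i=1}^j\big(1+\sigma_iu\,\chi_\beta(o_i)\big).\tag{8}$$

The function $F_j$ is a polynomial of degree at most $j$ in $\beta$. For $|\beta|\le1$, it is nonnegative and has mean one under the reference law. Moreover $F_0=F_1=1$, so an index that is seen only once reveals nothing about $\beta$.

### 4.3 The Statistical Term

Here the value function is exactly linear. Heavy labels with $u_y=0$ produce many uninformative repeats, which mask the informative ones.

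**Lemma 7.** *We have $\mathfrak R\ge cL^{-3}\min\{1,\mathcal E_{\rm stat}\}$.*

*Proof.* Fix $\tau\in[1,K_0]$ and $\alpha\in(0,1/100]$. Under $\Pi_\pm$, draw the indices independently. With probability $\alpha/\tau$, set $(t_y,u_y,\beta_y)=(\tau,0,0)$. Otherwise set $t_y=1$ and $\beta_y=\pm\varepsilon$, and let $u_y$ be a fair sign.

By Markov's inequality, with probability at least $0.95$ the indices with $u_y=0$ have total weight at most $20\alpha m\le m/5$. On this event $\sum_xp(x)u(x)^2\ge4/5$, so Lemma 5 applies. It gives $V_\pi=w\phi$ and $\nu_b\le Kh$. The KL error is zero if $\tau=1$, and at most $20\alpha L$ otherwise. Condition (i) of Lemma 6 therefore holds for both of the choices

$$(\tau,\alpha)=\Big(1,\frac1{100}\Big)\qquad\text{and}\qquad(\tau,\alpha)=\Big(K_0,\frac{\delta_*}{100L}\Big).\tag{9}$$

The second choice is omitted if $\delta=0$.

Let $Q_\pm$ be the law of the data at one index. The two densities agree on lists with $j\le1$. Each factor in (8) lies in $[0,2]$, and it changes by at most $\varepsilon$ when $\beta$ changes from $\varepsilon$ to $-\varepsilon$. Hence $|F_j(\varepsilon)-F_j(-\varepsilon)|\le j2^{j-1}\varepsilon$.

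The indices with $u_y=0$ ensure that $Q_-$ has density at least $(\alpha/\tau)e^{-1}(\lambda\tau)^j/j!$ on every list of $j$ points. Since $\lambda/\tau\le1$,

$$\chi^2(Q_+\|Q_-)\le\frac{e\tau\varepsilon^2}\alpha\sum_{j\ge2}\Big(\frac\lambda\tau\Big)^j\frac{j^24^{j-1}}{j!}\le\frac{C\varepsilon^2\lambda^2}{\alpha\tau}.$$

The KL divergence between the $m$-fold products is therefore at most $C\varepsilon^2N^2/(m\alpha\tau)$. By Pinsker's inequality, condition (ii) holds for

$$\varepsilon=\min\{1,\ c\sqrt{m\alpha\tau}/N\}.$$

By (2), the two choices in (9) give

$$\mathfrak R\ge\frac cL\min\Big\{1,\frac{\sqrt n}N\Big\},\qquad\mathfrak R\ge\frac c{L^3}\min\Big\{1,\frac{\sqrt{nK_*\delta_*}}N\Big\}.$$

Since $n\ge N$, we have $\mathcal E_{\rm stat}^2\le2(1+K_*\delta_*)n/N^2$. The lemma follows. $\square$

### 4.4 The Bias Term

Here a set of heavy labels of small total mass is misspecified. Their repeats cancel the evidence about the sign of $w$ that the other labels provide.

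**Lemma 8** (Moment Matching). *Let $K_0\ge L^2$ and $0<\varepsilon\le\bar\beta\le1$. There are signed measures $\mu_1$ on $[K_0/L^2,K_0]$ and $\mu_2$ on $[-\bar\beta,\bar\beta]$ such that every polynomial $f$ of degree at most $L$ satisfies*

$$\int f\,d\mu_1=f(1),\qquad\int f\,d\mu_2=f(\varepsilon)-f(-\varepsilon).$$

*Their total variation norms satisfy $\|\mu_1\|\le9$ and $\|\mu_2\|\le2L^2\varepsilon/\bar\beta$.*

*Proof.* We use the inequalities of Chebyshev and Markov (Rivlin, 1990). If a polynomial of degree at most $L$ is bounded by $1$ on $[-1,1]$, then its absolute value at a point with $|x|\ge1$ is at most $(|x|+\sqrt{x^2-1})^L$. Its derivative on $[-1,1]$ is bounded by $L^2$.

The affine map from $[K_0/L^2,K_0]$ to $[-1,1]$ sends the point $1$ to some $x$ with $1\le|x|\le(L^2+1)/(L^2-1)$. The first functional therefore has norm at most $((L+1)/(L-1))^L\le9$ with respect to the supremum norm. By the derivative bound, the second has norm at most $2L^2\varepsilon/\bar\beta$. The Hahn–Banach and Riesz representation theorems give the measures. $\square$

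**Lemma 9.** *We have $\mathfrak R\ge cL^{-12}\min\{1,\mathcal E_{\rm bias}\}$.*

*Proof.* We may assume that $\eta$ and $\delta$ are positive. If $K_0<L^2$, then (2) gives $\mathcal E_{\rm bias}\le CL^2\eta$, and (1) suffices. Assume therefore that $K_0\ge L^2$, and set

$$\varepsilon_0=\min\big\{1,\ \sqrt{K_0}\,\eta,\ K_0\sqrt{\delta_*}\,\eta,\ K_0\delta_*\big\},\qquad
\bar\beta=\max\Big\{\varepsilon_0,\frac{\varepsilon_0}{K_0\delta_*}\Big\},\qquad
\varepsilon=\frac{\varepsilon_0}{(3800L^5)^2}.$$

These choices give

$$\varepsilon\le\bar\beta\le1,\qquad\bar\beta\,\varepsilon_0\le K_0\eta^2,\qquad\varepsilon_0/\bar\beta\le K_0\delta_*.\tag{10}$$

By (2), $\varepsilon\ge cL^{-12}\min\{1,\mathcal E_{\rm bias}\}$. If $\varepsilon<12\eta$, then (1) again suffices. We therefore assume $\varepsilon\ge12\eta$ and verify the conditions of Lemma 6.

*The priors.* Define the signed measure

$$\Theta(dt,d\beta)=t^{-2}\mu_1(dt)\,\mu_2(d\beta),$$

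with Jordan decomposition $\Theta^+-\Theta^-$. The measure $\mu_2$ has total mass zero, so $\Theta^+$ and $\Theta^-$ have the same mass, which we call $Z_0-1$. Let $D_\pm$ be the unit point mass at $(1,\pm\varepsilon)$.

Under $\Pi_\pm$, draw the pairs $(t_y,\beta_y)$ independently from $(D_\pm+\Theta^\mp)/Z_0$, and let the $u_y$ be independent fair signs. Then $\sum_xp(x)u(x)^2=1$, so Lemma 5 applies.

*Condition (i).* Let $X$ be the total weight of the indices drawn from $\Theta^\mp$, divided by $m$. Then

$$\mathbb EX\le\int t\,d|\Theta|\le\frac{L^2}{K_0}\|\mu_1\|\|\mu_2\|\le\frac{18L^4\varepsilon}{\bar\beta K_0}.$$

With probability at least $0.9$, we have $X\le180L^4\varepsilon/(\bar\beta K_0)$. All other indices have $t_y=1$ and $\beta_y=w$. On this event, (4), (5) and (10) give

$$\mathcal D_{\rm KL}(\nu_b\|h)\le LX\le\delta_*,$$

$$\|V_\pi-w\phi\|_{\nu_b}\le140L^3\cdot2\bar\beta\sqrt X\le3800L^5\sqrt{\bar\beta\varepsilon/K_0}\le\eta\le\varepsilon/12 .$$

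Also $\nu_b\le K_0h\le Kh$. Thus condition (i) holds.

*Condition (ii).* The two laws of $(t_y,\beta_y)$ differ by $\mu/Z_0$, where $\mu=D_+-D_--\Theta$. We have $Z_0\ge1$ and $\|\mu\|\le2+18L^2\le20L^2$. By Lemma 8, $\mu$ gives integral zero to two kinds of functions:

- every bounded function of $t$ alone;
- every function $t^rf(\beta)$ with $2\le r\le L$ and $f$ a polynomial of degree at most $L$.

Let $Q_\pm$ be the law of the data at one index. By (8), their densities on a list of $j$ points differ by

$$\frac1{Z_0}\int e^{-\lambda t}\frac{(\lambda t)^j}{j!}F_j(\beta)\,d\mu=\frac1{Z_0}\sum_{i\ge0}\frac{(-1)^i\lambda^{i+j}}{i!\,j!}\int t^{i+j}F_j(\beta)\,d\mu .$$

For $j\le1$ this vanishes, because $F_j=1$. For $j\ge2$, all terms with $i+j\le L$ vanish.

We take absolute values, integrate over the marks and sum over $j$. Since $F_j$ is nonnegative with mean one, and $\lambda t\le\lambda K_0\le1/4$,

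$$\|Q_+-Q_-\|_1\le\|\mu\|\sum_{i+j>L}\frac{4^{-(i+j)}}{i!\,j!}=\|\mu\|\sum_{r>L}\frac{2^{-r}}{r!}\le20L^22^{-L}.$$

The $m$-fold products are therefore within $20mL^22^{-L}\le10n2^{-L}\le0.1$ in total variation. Lemma 6 now gives $\mathfrak R\ge\varepsilon/25$. $\square$

**Proof of Theorems 3 and 1:** We have

$$\mathcal E\le\min\{1,\eta\}+\min\{1,\mathcal E_{\rm stat}\}+\min\{1,\mathcal E_{\rm bias}\}.$$

By (1), Lemma 7 and Lemma 9, each term on the right is at most $CL^{12}\mathfrak R$. This proves Theorem 3. Together with Theorem 2, it proves Theorem 1. $\square$

**Remark 2.** The ladder chains have one feature, two actions, importance ratios at most $2$, and $\nu_\pi\le4\nu_b$. The error is measured at a single state, where both policies spend at least half of their time.

## 5 Conclusion & Future Work

We have determined how much a surrogate for the behaviour steady state can improve off-policy linear prediction, up to factors polynomial in $B$ and $\log(nN)$ and for $B\ge70L^3$. A bounded ratio $\nu_b/h$ removes a factor $\sqrt{1+n/N}$ from both the approximation error and the statistical error. A small KL divergence removes the statistical loss well before it removes the bias. This suggests that surrogates should be fitted so that they do not underestimate any state, even one of small probability.

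Three questions remain open. We have not optimized the dependence on the horizon, coverage, mixing time or features. Our lower bound uses a horizon of order $\log^3(nN)$, and we do not know the rate for shorter horizons. Finally, Algorithm 1 stores statistics for the states it has visited, and it would be useful to know how much memory the optimal rate requires.

## References

M. Aliakbarpour, P. Indyk, R. Rubinfeld, and S. Silwal. Optimal algorithms for augmented testing of discrete distributions. *NeurIPS*, 2024.

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

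T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

A. Hallak and S. Mannor. Consistent on-line off-policy evaluation. *ICML*, 2017.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

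D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*, 2023.

T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

E. N. S. V. Sowmya, A. Kesari, and A. G. Joseph. Mitigating steady-state bias in off-policy TD learning via distributional correction. *Transactions on Machine Learning Research*. https://openreview.net/forum?id=QLZAHgiowr.

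J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
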